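# Bidirectional Speed Needs Memory: A Query–Space Lower Bound for Personalized PageRank on Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

For constant teleport probability, FAST-PPR and its successors estimate a Personalized PageRank value $\pi_s(t)$ above a threshold $\delta$ with $\tilde O(\sqrt{d/\delta})$ adjacency-list queries on average, where $d$ is the average degree. They do so by keeping a frontier around $t$ in memory. Monte Carlo needs almost no memory, but makes $\Theta(1/\delta)$ queries.

We prove that the full speedup requires polynomial memory. Let $d\ge2$, $\delta\ge 14/n$ and $\log n\le S\le c(d\delta)^{-1/4}$, for a constant $c>0$. For every estimator with $S$ bits of working memory, there is a directed graph with $n$ nodes and at most $dn$ edges on which a random pair $(s,t)$ costs
$$\Omega\Big(\tfrac1{\log n}\min\big\{(d/\delta)^{3/5}S^{-2/5},\ (d/\delta^2)^{1/3}S^{-2/3}\big\}\Big)$$
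queries. The bound is unconditional and allows adaptive, repeated queries to any node. It holds even for distinguishing $\pi_s(t)>\delta$ from $\pi_s(t)=0$. For this decision problem, with $d\ge\delta^{-1/4}$ and polylogarithmic memory, we show that a polynomially stronger bound would imply a branching-program lower bound far beyond those known.

## 1. Introduction

Personalized PageRank (PPR) scores a node $t$ by the probability $\pi_s(t)$ that a short random walk from $s$ ends there. The simplest estimator runs many walks and counts how many end at $t$. It needs about $1/\delta$ walks to notice a score of $\delta$, but it stores only its current position and a few counters.

Lofgren, Banerjee, Goel and Seshadhri [1] reduced the average cost to about $\sqrt{d/\delta}$. Their algorithm, FAST-PPR, searches backward from $t$, stores a *frontier* that separates $t$ from the rest of the graph, and checks each forward walk against it. On a sparse graph with $\delta=\Theta(1/n)$, the time falls from $n$ to $\sqrt n$, while the memory rises from a few words to about $\sqrt n$.

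The experiments in [1] show that the frontier matters for accuracy. Whether it has to be *stored* is a separate question. The graph remains available, so any part of the frontier can be found again. Moreover, other square-root speedups, such as birthday search for a collision, survive with almost no memory [5]. This suggests the following question:

> *Can an estimator with the memory of Monte Carlo run as fast as FAST-PPR?*

We show that, on directed graphs with adjacency-list access, it cannot.

### 1.1 Our Contributions

Throughout, the teleport probability is constant and costs are averaged over pairs $(s,t)$, as in [1].

- **A query–space lower bound.** Theorem 1 gives the bound stated in the abstract. For example, take graphs with at most $2n$ edges and the threshold $\delta=4/n$ used in [1]. An estimator with polylogarithmic memory needs $\tilde\Omega(n^{3/5})$ queries, and an estimator making $\tilde O(\sqrt n)$ queries needs $\tilde\Omega(n^{1/4})$ bits.

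- **Limits on stronger bounds.** Our lower bound applies to the problem of distinguishing $\pi_s(t)>\delta$ from $\pi_s(t)=0$. For that problem, $\tilde O((d\delta)^{-1/2})$ bits suffice for $\tilde O(\sqrt{d/\delta})$ queries, while $\tilde\Omega((d\delta)^{-1/4})$ bits are necessary. We also show that a small-memory lower bound polynomially above $(d/\delta^2)^{1/3}$ would force small-memory programs for list intersection to read some entry polynomially many times (Theorem 3). Theorem 1 reaches this level when $d\ge\delta^{-1/4}$.

We do not determine the exact tradeoff. In particular, it remains open whether polylogarithmic memory allows any polynomial improvement over Monte Carlo.

## 2. Preliminaries

Let $G$ be a directed graph on the nodes $[n]$, without parallel edges, in which every node has an out-neighbor. Fix a teleport probability $\alpha\in(0,1)$. At each step, a walk stops with probability $\alpha$ and otherwise moves to a uniform out-neighbor. Then $\pi_s(t)$ is the probability that a walk from $s$ stops at $t$.

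Following [1], the *target set* is $T_t(\epsilon)=\{v:\pi_v(t)>\epsilon\}$. The *frontier* consists of the nodes outside it that have an edge into it. Constants may depend on $\alpha$, logarithms are to base two, and tildes hide powers of $\log n$.

### 2.1 Existing Approaches and Lower Bounds

Lofgren et al. [1] proved a lower bound of $\Omega(1/\sqrt\delta)$ queries for a slowly vanishing $\alpha$. Lofgren, Banerjee and Goel [2] gave a simpler estimator with average cost $O(\sqrt{d/\delta})$. Bertram, Jensen, Thorup, Wang and Yan [3] showed that this is optimal for constant $\alpha$ and $1/n\le\delta\le1/d$. They later gave an estimator that is instance-optimal, up to logarithmic factors, on sparse graphs [4]. These results do not restrict memory, so a larger lower bound has to exploit the memory limit.

The standard tool for this is the method of Borodin and Cook [6], which shows that a short stretch of computation produces few outputs. It says nothing directly about a one-bit answer. For element distinctness on $n$ items, the bound of Beame, Saks, Sun and Vee [7] exceeds $n$ by less than a logarithmic factor. Polynomial tradeoffs are known when the input arrives as random samples that cannot be requested again; Garg, He and Papakonstantinou [8] prove one for a graph problem. In our setting the algorithm chooses its queries and can replay any walk.

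The closest work is that of Hao, Huang and Liu [9], which is related to an earlier construction of Dinur [10]. They separate bounded from unbounded memory for a specially designed problem with short output, nested collision finding. Gao, Ji and Xie [11] build a decision problem from it. As in those works, we embed a task with many outputs inside a task with few. Here the outer task is PPR estimation, and we use the Borodin–Cook argument to make a communication protocol cheap. Reductions from communication to query complexity appear in [12, 13]. Edge exchanges and duplicated start nodes are used for PPR lower bounds in [3].

### 2.2 Intuition for the Lower Bound

In our graphs, the walks from $s$ pass through a set $A$ of $N$ nodes, and the frontier of $t$ contains a set $Z$. The score is positive exactly when $A$ meets $Z$. With enough memory, $O(N)$ queries decide this. Searching onward from all of $A$, or backward from all of $Z$, costs $rN$ queries, where $r$ is a large parameter.

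The set $Z$ is divided among $B$ *cells*, each with $B$ in-neighbors. The cells are scattered through a list of $N$ decoys. Reading a cell is cheap, but locating one costs about $N/B$ queries, and an algorithm with $S$ bits remembers only $O(S)$ locations.

With far fewer than $rN$ queries, the algorithm therefore returns to a typical cell far fewer than $r$ times. Each visit carries $S$ bits in and out. If $B=rS$, this is too little communication to decide whether the cell's $B$ in-neighbors meet $A$.

### 2.3 Additional Definitions

A *query* names any node and asks for its in-degree, its out-degree, or a specified entry of its in-list or out-list. The lists may be in any order, and there are no adjacency tests for pairs of nodes. A query for a list entry *probes* the corresponding edge.

**Definition 1 (Memory).** A *program with memory $S$* has a state in $\{0,1\}^S$. At each step, the state and the step number determine either a final output or a query. The next state is an arbitrary function of the state, the step number and the answer. An *algorithm with memory $S$* is a distribution over such programs, which may depend on $n,d,\delta,s,t$ and the number of edges.

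Thus computation between queries is free, and so is re-reading the algorithm's random bits.

**Definition 2 (Gap-PPR).** An algorithm solves *Gap-PPR$(\delta)$* if, for every pair $(s,t)$, it accepts with probability at least $9/10$ when $\pi_s(t)>\delta$, and rejects with probability at least $9/10$ when $\pi_s(t)=0$.

Any algorithm for the Detect-High problem of [1] solves Gap-PPR. So does any estimator whose error is at most $\max\{\delta,\pi_s(t)\}/4$ with probability $9/10$.

## 3. The Hard Graphs

Let $S,r,N,M,U$ be powers of two. Put
$$B=rS,\qquad K=B^2,\qquad q=rN/K,\qquad H=rU/K,$$
and assume
$$r\ge2,\qquad K\le N,\qquad K\le rM,\qquad U\ge 2NK,\qquad S\ge\log n. \tag{1}$$

There are seven kinds of node. Their names and classes are fixed.

| Nodes | Number | Edges |
|---|---|---|
| starts | $HM$ | each points to one fan, with $M$ starts per fan |
| fans | $H$, in $q$ classes of $U/N$ | each points to $N$ middle nodes |
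| middle nodes | $U$ | each has one edge from every fan class and one edge to every cell class |
| cells | $HB$, in $r$ classes of $U/B$ | each has $B$ middle in-neighbors and points to one hub of its class |
| decoys | $N$ | each points to every hub |
| hubs | $H$, in $r$ classes of $U/K$ | each has $B$ cells and the $N$ decoys as in-neighbors, and points to $M$ ends |
| ends | $HM$ | each has one hub as an in-neighbor, and a self-loop |

Any remaining nodes have only a self-loop. The distribution $\mathcal G$ makes the following choices uniformly and independently:

1. For each fan class, a bijection between its $U$ out-list positions and the middle nodes.
2. For each cell class, a bijection between its $U$ in-list positions and the middle nodes.
3. For each middle node, an order of the fan classes in its in-list and of the cell classes in its out-list.
4. For each class, an assignment of $B$ cells to each hub, and an order of each hub's in-list.

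Everything else is fixed, including all degrees.

Fix a start $s$ with fan $s^+$, and an end $t$ with hub $t^-$. Let $A$ be the $N$ out-neighbors of $s^+$, and let $Z$ be the $K$ in-neighbors of the cells of $t^-$. For $\epsilon$ just below $(1-\alpha)^2/M$, the frontier of $t$ is $Z$ together with the decoys. Let $\mathcal G_0$ be $\mathcal G$ conditioned on $A\cap Z=\emptyset$.

**Proposition 1.** *If $A\cap Z=\emptyset$, then $\pi_s(t)=0$. Otherwise $\pi_s(t)\ge(1-\alpha)^5/(rNM)$. The first case has probability at least $1/2$ under $\mathcal G$.*

*Proof.* Every path from $s$ to $t$ passes through $s^+$, a node of $A\cap Z$, a cell and $t^-$. A walk follows a given such path with probability $(1-\alpha)^5/(NrM)$, and then stays at $t$. Finally, $\mathbb E|A\cap Z|=NK/U\le1/2$. ∎

In particular, passing from $\mathcal G$ to $\mathcal G_0$ at most doubles the expectation of a nonnegative quantity.

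### 3.1 Crossing the Middle Layer

For a middle node $z$, let $\mathrm{in}(z)$ be its edge from the class of $s^+$, and let $\mathrm{out}(z)$ be its edge to the class of $t^-$. The first lemma does not use the memory bound.

**Lemma 1.** *Let a program make at most $\tau\le rN$ queries to $G\sim\mathcal G$. The expected fraction of $z\in A$ for which $\mathrm{out}(z)$ is probed is at most $5\tau/(rN)$. The same holds for the fraction of $z\in Z$ for which $\mathrm{in}(z)$ is probed.*

*Proof.* The edge $\mathrm{out}(z)$ is first probed either in the out-list of $z$ or in the in-list of a cell.

For the first kind of probe, condition on everything except the orders of the middle nodes' out-lists. While fewer than $r/2$ positions of the list of $z$ have been read, a new position holds $\mathrm{out}(z)$ with probability at most $2/r$. At most $2\tau/r$ lists ever have $r/2$ positions read. These probes therefore find at most $4\tau/r$ such edges in expectation.

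For the second kind, condition on everything except the bijection of the class of $t^-$. This fixes $A$. Each query reveals at most one pair of the bijection, and $\tau\le rN\le U/2$. An unrevealed position therefore holds a node of $A$ with probability at most $2N/U$.

Dividing by $|A|=N$ gives $4\tau/(rN)+2\tau/U\le5\tau/(rN)$. The second claim has the same proof with $q,K$ in place of $r,N$, since $qK=rN$. ∎

### 3.2 Finding the Cells Again

Divide the steps of a program into consecutive *windows* of $\ell=N/r$ steps. A window *opens* a cell if it probes an edge entering that cell, from either endpoint.

**Lemma 2.** *For a program with memory $S$ and $G\sim\mathcal G$, each window opens at most $13S$ cells of $t^-$ in expectation.*

*Proof.* Fix the window and one possible state at its beginning. Starting from this state, the program is a decision tree of depth at most $\ell\le N/2$. Run this tree on $G\sim\mathcal G$, and condition on everything except choice 4 for the class of $t^-$.

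Whenever a cell of this class appears in a query or an answer, reveal its hub and its position in that hub's in-list. Also reveal every hub position that is read. Every opened cell of $t^-$ is then revealed, and each query reveals at most one cell and one position.

Given what has been revealed, the distribution is invariant under permuting the unrevealed cells of the class. It is also invariant under permuting the unrevealed positions of any one hub. A query can reveal a new cell of $t^-$ in two ways:

- It reads an unrevealed position of the in-list of $t^-$. That position holds a cell with probability at most $B/(N+B-\ell)\le2B/N$.
- It names an unrevealed cell, or obtains one from the out-list of a middle node. The identity of this cell is determined by the conditioning and the past. It belongs to $t^-$ with probability at most $B/(U/B-\ell)\le2B/N$.

Since $\ell\cdot2B/N=2S$, the probability of revealing at least $12S$ cells of $t^-$ is at most
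$$\binom{\ell}{12S}\Big(\frac{2B}N\Big)^{12S}\le(e/6)^{12S}\le2^{-12S}.$$
Take a union bound over the $2^S$ states. Except with probability $2^{-11S}$, no starting state opens $12S$ cells of $t^-$. This includes the state the program actually reaches. As $B\le n\le2^S$, the expectation is at most $12S+B2^{-11S}\le13S$. ∎

## 4. Lower Bound for Small-Memory PPR Estimation

**Theorem 1.** *For every $\alpha\in(0,1)$ there is $c>0$ such that the following holds. Let $d\ge2$, $\delta\ge14/n$ and $\log n\le S\le c(d\delta)^{-1/4}$. Suppose an algorithm with memory $S$ solves Gap-PPR$(\delta)$ on all graphs with $n$ nodes and at most $dn$ edges. Then on some such graph, its expected number of queries for a uniformly random pair $(s,t)$ is at least*
$$\frac{c}{\log n}\,\min\left\{\frac{(d/\delta)^{3/5}}{S^{2/5}},\ \frac{(d/\delta^2)^{1/3}}{S^{2/3}}\right\}.$$

The first term is the smaller one when $dS\le\delta^{-1/4}$. Lowering the threshold only makes Gap-PPR harder, so the bound for $\delta=14/n$ also holds for every smaller threshold.

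**Corollary 1.** *For $d\ge2$ and $14/n\le\delta\le1/d$, solving Gap-PPR$(\delta)$ with $\tilde O(\sqrt{d/\delta})$ queries on average requires memory $\tilde\Omega((d\delta)^{-1/4})$.*

*Proof.* When $d\delta S^4\le1$, the minimum in Theorem 1 is at least $\sqrt{d/\delta}\,(d\delta S^4)^{-1/10}$. ∎

The proof of Theorem 1 uses the communication lower bound for set disjointness.

**Theorem 2 (Kalyanasundaram and Schnitger [14]; Razborov [15]).** *Suppose Alice holds $X\subseteq[B]$ and Bob holds $Y\subseteq[B]$. Any public-coin protocol that decides whether $X\cap Y=\emptyset$, with error at most $1/3$ on every input, exchanges $\Omega(B)$ bits.*

### 4.1 The Reduction

**Lemma 3.** *There are absolute constants $r_0$ and $\gamma>0$ with the following property. Assume (1), $r\ge r_0$ and $rNM<(1-\alpha)^5/\delta$. Let an algorithm with memory $S$ solve Gap-PPR$(\delta)$ on the support of $\mathcal G$. Then, for every start $s$ and end $t$, it makes more than $\gamma rN/\log n$ queries in expectation on $G\sim\mathcal G_0$.*

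*Proof.* Suppose not. Put $\tau=\lfloor20\gamma rN/\log n\rfloor$, where $\gamma\le1/20$. By Markov's inequality, the algorithm makes more than $\tau$ queries on $\mathcal G_0$ with probability at most $1/20$. We build a protocol for disjointness on $[B]$.

**Embedding the inputs.** With public coins, the players draw the algorithm's program and a graph $G_0\sim\mathcal G_0$. They then draw, uniformly and independently:

- a cell $C$ of $t^-$;
- distinct positions $i_1,\dots,i_B$ in the out-list of $s^+$;
- distinct middle nodes $z_1,\dots,z_B$ outside $A\cup Z$.

In $G_0$, let $u_k$ be the $i_k$-th out-neighbor of $s^+$, and let $v_k$ be the $k$-th in-neighbor of $C$. The $3B$ nodes $u_k,v_k,z_k$ are distinct. Obtain $G$ from $G_0$ as follows:

- for each $k\in X$, exchange $u_k$ and $z_k$ in the bijection of the class of $s^+$;
- for each $k\in Y$, exchange $v_k$ and $z_k$ in the bijection of the class of $t^-$.

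The graph $G$ lies in the support of $\mathcal G$. Its sets $A$ and $Z$ meet exactly in the nodes $z_k$ with $k\in X\cap Y$. By Proposition 1, $\pi_s(t)>\delta$ if $X$ and $Y$ intersect, and $\pi_s(t)=0$ otherwise.

Write $X_k$ and $Y_k$ for the membership bits. Only four list entries depend on $X_k$, namely those of the edges $\mathrm{in}(u_k)$ and $\mathrm{in}(z_k)$. Only four depend on $Y_k$, namely those of $\mathrm{out}(v_k)$ and $\mathrm{out}(z_k)$. Both players know where these entries are, and no entry depends on two bits.

**The protocol.** The players simulate at most $\tau$ steps of the program on $G$. When the player running the program needs an unknown bit of the other's input, that player requests it and remembers it. A request costs $O(\log n)$ bits.

Alice begins every window. If one of her queries turns out to probe an edge entering $C$, she sends the state and the step number to Bob. He runs the rest of that window and sends the state back. Such a *handover* costs $O(S)$ bits, since $\tau\le n\le2^S$.

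**The distribution on disjoint inputs.** Fix disjoint $X$ and $Y$. In $G$, let $a_k$ be the $i_k$-th out-neighbor of $s^+$, and let $b_k$ be the $k$-th in-neighbor of $C$. Let $w_k$ be the remaining member of $\{u_k,v_k,z_k\}$.

All outcomes $(G_0,C,i,z)$ are equally likely. The map $(G_0,C,i,z)\mapsto(G,C,i,w)$ is an involution on them, because applying it again undoes each exchange. Hence $G\sim\mathcal G_0$, and given $G$, the choices $C$, $i$ and $w$ are independent and uniform. The run of a fixed program depends on $G$ alone.

Disjointness also gives $a_k\in\{u_k,z_k\}$ and $b_k\in\{v_k,z_k\}$ with $a_k\ne b_k$. Call $k$ *exposed* if the run probes one of
$$\mathrm{out}(a_k),\quad \mathrm{in}(b_k),\quad \mathrm{in}(w_k),\quad \mathrm{out}(w_k).$$
If $k$ is not exposed, then $X_k$ is needed only to probe the edge $(s^+,a_k)$, and $Y_k$ only to probe the edge $(b_k,C)$.

**The cost on disjoint inputs.** We bound three contributions, for any fixed program.

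*Handovers.* By Lemma 2 and Proposition 1, each window opens $C$ with probability at most $26S/B=26/r$. There are at most $1+r\tau/N$ windows. The expected number of handovers is therefore at most $26/r+26\tau/N$. Every request by Alice for an unexposed index causes a handover, and we include its cost there.

*Requests by Bob for unexposed indices.* Each comes from a probe of some edge $(s^+,a_k)$ in a window that opens $C$. Such windows contain at most $26\tau/r$ queries in expectation. Given $G$ and $C$, a fixed out-edge of $s^+$ is among the $B$ chosen ones with probability $B/N$. So there are at most $26B\tau/(rN)$ such requests in expectation.

*Requests for exposed indices.* Given $G$, and for a uniform $k$, the node $a_k$ is uniform in $A$ and the node $b_k$ is uniform in $Z$. The node $w_k$ is uniform among at least $U/2$ middle nodes, of which at most $\tau$ are endpoints of probed edges. By Lemma 1 and Proposition 1, the expected number of exposed indices is at most
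$$B\left(2\cdot\frac{10\tau}{rN}+\frac{2\tau}U\right)\le\frac{21B\tau}{rN}.$$
Each causes at most two requests.

Since $S=B/r$, the expected communication is
$$O\Big(1+\frac Sr+\frac{S\tau}N+\frac{B\tau\log n}{rN}\Big)=O\Big(1+\frac B{r^2}+\gamma B\Big). \tag{2}$$

**The error.** The players stop and answer "intersecting" if the program needs more than $\tau$ queries, or if the communication would exceed twenty times the bound (2). Otherwise they use the program's answer.

On intersecting inputs the error is at most $1/10$. On disjoint inputs it is at most $1/10+1/20+1/20<1/3$. As $B\ge r\ge r_0$, this contradicts Theorem 2 when $r_0$ is large and $\gamma$ is small. ∎

### 4.2 Choosing the Parameters

*Proof of Theorem 1.* Round $S$ up to a power of two, which affects only the constants. Let $D$ be the largest power of two not exceeding $d$, and put $\Lambda=(1-\alpha)^5/(2\delta)$. Let $r$ be the largest power of two satisfying
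$$4r^5S^4\le\Lambda D\qquad\text{and}\qquad4r^3S^4\le\Lambda/D. \tag{3}$$
If $c$ is small enough, then $r\ge r_0$.

Let $M$ be the largest power of two with $rDM^2\le\Lambda$, and put $N=DM$. Then $M>\frac12\sqrt{\Lambda/(rD)}$. The first inequality in (3) gives $K=r^2S^2\le N$, and the second gives $K\le rM$. Also $rNM\le\Lambda<(1-\alpha)^5/\delta$.

Choose the power of two $U$ so that $HM=rUM/K$ lies in $(n/14,\,n/7]$. Since $rNM\le1/(2\delta)\le n/28$, we get $U\ge2NK$. Thus (1) holds.

We have $B\le K/r\le M$ and $N\le U=HK/r\le HM$. So each of the seven kinds of node has at most $HM$ members, and the construction fits in $n$ nodes. Starts, cells, ends and padding nodes have out-degree one. Fans, middle nodes and decoys each contribute at most $HN$ out-edges, and hubs contribute $HM$. The number of edges is at most
$$n+HM+3HN\le n+\frac n7+\frac{3dn}7\le dn.$$

By Lemma 3 and Proposition 1, every pair of a start and an end costs at least $\gamma rN/(2\log n)$ queries in expectation under $\mathcal G$. These pairs form at least a $1/196$ fraction of all pairs, and $\mathcal G$ does not depend on the pair. Hence some graph has average cost $\Omega(rN/\log n)$. Finally,
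$$rN=\Theta\big(\sqrt{rd/\delta}\big),\qquad r=\Theta\Big(\min\Big\{\big(d/(\delta S^4)\big)^{1/5},\ (d\delta S^4)^{-1/3}\Big\}\Big),$$
and substituting gives the stated bound. ∎

## 5. Low-Memory Variants of FAST-PPR

We now ask how far Theorem 1 could be strengthened. The algorithms in this section solve Gap-PPR in the model of Definition 1. We make no claim that they estimate $\pi_s(t)$ to a small relative error.

A *$(k,\mu)$-solver* is a family of deterministic programs with memory $\mu$ that decide whether two lists share an entry, reading each entry at most $k$ times. The lists have entries in $[n]$ and lengths at most $n^2$, and they may contain repeats.

**Theorem 3.** *Let $1/n\le\delta\le1/d$. On graphs with at most $dn$ edges, Gap-PPR$(\delta)$ can be solved within each of the following bounds. Query counts are expectations, for any $s$ and a uniform $t$.*

1. *For every $1\le S\le(d\delta)^{-1/2}$: memory $\tilde O(S)$ and $\tilde O(1/(\delta S))$ queries.*
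2. *If a $(k,\mu)$-solver exists: memory $O(\mu+\log^2n)$ and $\tilde O\big(k\,(d/\delta^2)^{1/3}\big)$ queries.*

The proof is in Appendix A. Part 1 and Corollary 1 place the memory needed for $\tilde O(\sqrt{d/\delta})$ queries between $(d\delta)^{-1/4}$ and $(d\delta)^{-1/2}$, up to logarithmic factors.

Part 2 concerns the second term of Theorem 1. Suppose one proved that Gap-PPR needs $n^{\eta}(d/\delta^2)^{1/3}$ queries with polylogarithmic memory, for some fixed $\eta>0$. Then every solver with polylogarithmic memory would need $k=\tilde\Omega(n^\eta)$ reads of some entry. To our knowledge, no such polynomial bound is known; compare [7]. Within the range of Theorem 1, for $d\ge\delta^{-1/4}$ and polylogarithmic memory, any polynomial improvement would establish one. For constant $d$, this argument leaves room between the exponents $3/5$ and $2/3$ of $1/\delta$.

## Appendix A. Details of the Low-Memory Variants

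We replace the stored frontier by a random list that can be regenerated. The randomized backward search is in the spirit of [16], and the analysis uses the node scores from Appendix A of [1].

Fix $\epsilon$ with $\alpha\delta/2\le\epsilon<\alpha$. The *scales* are the numbers $y=2^j\alpha\delta/2$, with $j\ge0$, that are at most $\epsilon/(1-\alpha)$. Let $J=O(\log n)$ be their number, and put $n_y=\lceil4yJ/(\alpha\delta)\rceil$. Choose $L=O(\log n)$ so that $(1-\alpha)^L$ is at most $\epsilon/2$ and at most $1/(100n_y)$ for every scale. Put $\lambda=\lceil32(L+1)/\epsilon\rceil$.

**Algorithm 1: LIST-PPR$(s,t,\delta,\epsilon)$.** For each scale $y$:

1. The *forward list* consists of the endpoints of $n_y$ independent walks from $s$, each cut off after $L$ steps.
2. Place $\lambda$ tokens of depth $0$ at $t$. A token at $v$ scans the in-list of $v$. For each in-neighbor $u$, it independently does two things:
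   - it appends $u$ to the *backward list* with probability $\min\{1,\epsilon/(y\,d^{out}(u))\}$;
   - if its depth is below $L$, it creates a child token at $u$ with probability $(1-\alpha)/d^{out}(u)$.
3. Accept if some token is at $s$, or if the two lists intersect.

Reject if no scale accepts.

**Lemma 4.** *LIST-PPR never accepts if $\pi_s(t)=0$. It accepts with probability at least $1/5$ if $\pi_s(t)>\delta$.*

*Proof.* Acceptance exhibits a path from $s$ to $t$, which proves the first claim.

Let $T=T_t(\epsilon)$, which contains $t$, and let $R_v$ be the number of tokens at $v$. Summing over paths of length at most $L$ gives
$$\frac\lambda\alpha\big(\pi_v(t)-\epsilon/2\big)\le\mathbb ER_v\le\frac\lambda\alpha\,\pi_v(t). \tag{4}$$

Consider the descendants of one initial token, and condition on the presence of a particular token at $v$. Group the tokens at $v$ by their last common ancestor with it. There are at most $L+1$ groups, and each has expected size at most $1/\alpha$. The initial tokens are independent, so $\operatorname{Var}R_v\le(L+1)\,\mathbb ER_v/\alpha$.

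Call $v\in T$ *good* if $R_v\ge\mathbb ER_v/2$. For $v\in T$, (4) gives $\mathbb ER_v\ge\lambda\pi_v(t)/(2\alpha)$. By Chebyshev's inequality, $v$ fails to be good with probability at most $8(L+1)/(\lambda\epsilon)\le1/4$. A good node has $R_v\ge8\pi_v(t)/\epsilon>8$. This settles the case $s\in T$.

Now let $s\notin T$. For $u\notin T$, define the score
$$\sigma(u)=\frac1{d^{out}(u)}\sum_{v\in T:\ u\to v}\pi_v(t).$$
It satisfies $\sigma(u)\le\pi_u(t)/(1-\alpha)\le\epsilon/(1-\alpha)$. A walk ending at $t$ must step into $T$, and a walk from $s$ visits $u$ an expected $\pi_s(u)/\alpha$ times. Hence
$$\sum_{u\notin T}\pi_s(u)\,\sigma(u)\ge\alpha\,\pi_s(t)>\alpha\delta.$$
Scores below $\alpha\delta/2$ contribute at most $\alpha\delta/2$. So for some scale $y$, the nodes with score in $[y,2y)$ have total $\pi_s$-mass at least $\alpha\delta/(4yJ)$. The forward list contains such a node $u$ with probability at least $1-1/e-1/100$.

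Fix this $u$; the backward search is independent of it. By Markov's inequality, with probability at least $1/2$, good nodes supply at least half of $\sigma(u)$. In that case $u$ is scanned by at least $\max\{8,\,4y\,d^{out}(u)/\epsilon\}$ tokens, and it is appended with probability at least $1-e^{-4}$. The product of the three probabilities exceeds $1/5$. ∎

*Proof of Theorem 3.* By Lemma 4, eleven independent runs solve Gap-PPR. It remains to implement one scale.

Process the tokens depth-first, and read their coins from the random string at locations indexed by their ancestry. The search can then be resumed from a stack of $O(\log^2n)$ bits. A *step* starts an initial token or scans one in-list entry, and costs $O(1)$ queries. Any entry of the forward list can be regenerated with $O(L)$ queries, and $n_y=\tilde O(y/\delta)$.

By (4), the average of $\mathbb ER_v$ over $t$ is at most $\lambda/(\alpha n)$. Summing over edges, the search takes $\tilde O(d/\epsilon)$ steps on average. Likewise, the backward list has average length at most $\lambda\epsilon/(\alpha y)=\tilde O(1/y)$.

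*Part 1.* Take $\epsilon=\alpha/(2S)$. Store the backward list $\lceil1/\epsilon\rceil$ entries at a time, and compare each batch with the whole forward list. Since $y=O(\epsilon)$ and $dS\le1/(\delta S)$, the average cost is
$$\tilde O\Big(\frac d\epsilon+\Big(1+\frac\epsilon y\Big)\frac y\delta\Big)=\tilde O\Big(\frac1{\delta S}\Big).$$

*Part 2.* We may assume $k\le n$, since otherwise Monte Carlo meets the bound. Take $\epsilon=\frac\alpha2(d\delta)^{1/3}$ and put $Q=(d/\delta^2)^{1/3}$. Then $Q=\Theta(\epsilon/\delta)=\Theta(d/\epsilon^2)$.

Cut the backward search into consecutive pieces. A piece ends after $\lceil yQ\rceil$ steps or $\lceil1/\epsilon\rceil$ appended entries, whichever comes first. Run the solver on each piece's entries and the forward list. To read an entry of the piece, replay the piece from its saved initial stack. This uses memory $O(\mu+\log^2n)$.

If $yQ\ge1$, a piece costs $\tilde O\big(k(yQ/\epsilon+y/\delta)\big)=\tilde O(ky/\delta)$ queries. The average number of pieces is
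$$\tilde O\Big(1+\frac d{\epsilon yQ}+\frac\epsilon y\Big)=\tilde O(\epsilon/y),$$
so the total is $\tilde O(k\epsilon/\delta)=\tilde O(kQ)$.

If $yQ<1$, each piece is a single step and costs $\tilde O(ky/\delta)=\tilde O(k/\epsilon)$ queries. There are $\tilde O(d/\epsilon)$ steps on average, so the total is $\tilde O(kd/\epsilon^2)=\tilde O(kQ)$. ∎
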